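# Exact Side Conditions for Piecewise Analysis of Probabilistic Loops via $k$-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latticed $k$-induction turns a single polynomial into a piecewise bound on the expected output of a probabilistic loop. Yang et al. proved such bounds sound when the termination time has an exponential tail that outweighs the worst-case growth of the variables. We replace this sufficient condition by exact ones. We consider almost-surely terminating loops with finite probabilistic choices whose state grows by at most a constant factor per iteration. This growth restriction admits all affine and all bounded updates. First, we give a condition that is necessary and sufficient for soundness, and for convergence to the true value, over all templates of a given growth. Second, we show that $k$-induction proves every parametric degree-$d$ bound that holds with a degree-$d$ margin if and only if two spectral radii are below one. The depth needed is then logarithmic in the inverse margin. Third, for loops that apply random linear maps until the state is zero, we find the soundness threshold for polynomial templates of every degree. For these loops, soundness is decidable in polynomial time in each fixed even degree and undecidable in degree one.

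## 1 Introduction

Probabilistic programs combine ordinary control flow with random choices. A basic task in their analysis is to bound the expected value of an output, and piecewise bounds are often much more accurate than a single polynomial.

Yang, Feng, Fu, Zhan, Ke and Wu [1] obtain piecewise bounds from the latticed $k$-induction of Batz et al. [2]. Their main theorem states that a polynomial satisfying the $k$-induction condition yields a valid piecewise bound, even for outputs of mixed sign. The proof uses an extended Optional Stopping Theorem (OST) [3]. It therefore needs an exponential tail for the termination time, together with a growth bound along every path.

This leaves three questions. (a) Which side condition does soundness really require? (b) Which valid bounds can $k$-induction prove, and at what depth? (c) Does restricting the templates to polynomials allow a weaker side condition? We study them for almost-surely terminating loops of linear growth (Section 2).

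For the first question, we attach a *residual* to the loop and a growth rate. Soundness for all templates of that growth is equivalent to the vanishing of the residual, and so is convergence of the piecewise bounds to the true value (Theorem 4.3). This contains both soundness theorems of [1]. It also covers loops whose moments diverge exponentially.

For the second question, we show that a spectral radius below one gives geometric convergence, and that this radius is the optimal worst-case rate (Theorem 5.2 and Proposition 5.3). For bounds that have a margin and may mention read-only parameters, we characterize completeness exactly (Theorem 5.5). A single template, which depends only on the degree and the number of variables, is $k$-inductive for some $k$ precisely when the method is complete.

For the third question, we consider loops that apply random linear maps until the state is zero. Degree-$d$ polynomial templates are sound when the growth rate of the $d$-th absolute moment is below one, and unsound when it is above one (Theorem 6.1). For linear templates, no decidable side condition is exact (Theorem 6.2).

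*Technical Contributions.* We read $k$-induction as an optimal stopping problem and concatenate its stopping rules. Both devices are classical [9, 10]. The main new arguments are two converses. One extracts a uniform contraction from a single non-strict induction inequality. The other builds unsound polynomials of odd degree, although no such polynomial dominates $|x|^d$.

## 2 Preliminaries

### 2.1 Probabilistic Loops

*Syntax.* As in [1], a loop $P$ has the form $\textbf{while}\,(\varphi)\,\{\mathit{body}\}$ over $m$ real variables. The body is built from polynomial assignments, sequencing, conditionals, and finite probabilistic choices with constant probabilities. The loop is *affine* if all its tests and assignments are affine.

*Semantics.* Fix a set $S\subseteq\mathbb R^m$ closed under transitions, such as the set $\mathit{Reach}(s^*)$ of states reachable from $s^*$. Let $G$ be the set of states of $S$ that satisfy $\varphi$. The loop defines a finitely branching Markov chain $(s_n)$ in which the states outside $G$ are absorbing. All nonzero transition probabilities are at least some $p_*>0$.

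The termination time is $T=\min\{n:s_n\notin G\}$. **Throughout, $T$ is almost surely finite from every state of $S$.** Stopping times other than $T$ are bounded unless stated otherwise, so expectations at these times are finite sums. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and
$$Q_\tau g(s)=\mathbb E_s[g(s_\tau);\,\tau<T].$$

Put $\langle s\rangle=(1+|s|^2)^{1/2}$. The loop has *linear growth* if $\langle s'\rangle/\langle s\rangle$ is bounded over all transitions $s\to s'$. Affine loops and loops with bounded updates have linear growth.

*Problem formulation.* For a return function $f:S\to\mathbb R$, let $X_f=f(s_T)$. We want to bound $V_f(s)=\mathbb E_s[X_f]$. We call $V_f(s)$ *defined* if at least one of $X_f^+$ and $X_f^-$ is integrable.

### 2.2 $k$-Induction Operators

Let $\Phi_f(g)(s)$ be $\mathbb E_s[g(s_1)]$ on $G$ and $f(s)$ outside $G$. For a template $h:S\to\mathbb R$, define
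$$\Psi_h(g)=\min\{\Phi_f(g),h\},\qquad H_n=\Psi_h^n(h).$$
The function $h$ is a *$k$-upper potential* if $\Phi_f(H_{k-1})\le h$ on $S$. A *$k$-lower potential* is defined with $\max$ and $\ge$. Negating $f$ and $h$ exchanges the two notions, so we state general results for upper bounds only.

**Theorem 2.1 (Yang et al. [1]).** *Let $S=\mathit{Reach}(s^*)$, and let $h$ be a $k$-upper potential that is a polynomial of degree $d$. Assume*

- *(P2) $\mathbb P_{s^*}(T>n)\le c_1e^{-c_2n}$ for large $n$, where $c_1,c_2>0$,*

*and one of the following:*

- *(P1) $P$ is affine and every variable satisfies $|x_{n+1}|\le c|x_n|+a$, where $c\le e^{c_3/d}$ and $0<c_3<c_2$;*
- *(P1′) every variable satisfies $|x_{n+1}-x_n|\le a$.*

*Then*
$$V_f(s^*)\le H_{k-1}(s^*)\le h(s^*).\tag{1}$$

### 2.3 Two Classical Results

**Theorem 2.2 (Perron–Frobenius for cones [14, Chapter 1]).** *Suppose a linear map on a nonzero finite-dimensional real space preserves a closed, pointed convex cone with nonempty interior. Then its spectral radius is an eigenvalue, with an eigenvector in the cone.*

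**Theorem 2.3 (Emptiness of probabilistic automata [15, 16]).** *Given rational column-stochastic matrices $M_1,\dots,M_N$, a rational row $\mathbf a$ and a rational column $\mathbf b$, it is undecidable whether $\mathbf aM_\omega\mathbf b<0$ for some word $\omega$.*

Here $M_\omega$ is the product along $\omega$, and the strict cutpoint has been absorbed into $\mathbf a$.

## 3 An Overview of Our Approach

Consider the following loop, with $S=(1/2,\infty)$ and $0<p\le1/2$:
$$\textbf{while}\,(x>1)\ \{\{x:=2x\}\,[p]\,\{x:=x/2\}\}.$$
Condition (P1) forces $c\ge2$. Since $\log_2x$ is a biased random walk, $\mathbb P(T>n)=(2\sqrt{p(1-p)})^{n}e^{o(n)}$. Thus Theorem 2.1 covers linear templates only for $p<(2-\sqrt3)/4\approx0.067$.

*Step 1: Passing to stopping rules.* The value $H_n(x)$ is the least expected payment of an observer who may watch up to $n$ iterations. The observer pays $h$ on stopping and $f$ after seeing the loop exit. If $h$ is a potential, the observer can always wait a little longer at no expected cost.

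*Step 2: Checking the side condition.* It then suffices to wait until the running executions carry little weight. An iteration multiplies the mean of $x$ by $\lambda=(1+3p)/2$. So all linear potentials are sound for $p<1/3$.

*Step 3: Bounding the error.* Let $p<1/3$ and $|f|\le1$. Then $h=2x$ is an upper potential, and $V_f\le H_n\le V_f+4\lambda^nx$ on all of $S$.

*Step 4: Matching the threshold.* For $p\ge1/3$ and $f=0$, the function $x-1$ is a 1-lower potential that exceeds $V_f=0$ on $G$. So the threshold is exactly $1/3$.

## 4 Soundness via Optimal Stopping

### 4.1 Weights and Stopping Rules

**Definition 4.1 (Weight and Residual).** A *weight* is a function $w:S\to[1,\infty)$ such that $w(s')\le Kw(s)$ on all transitions, for some $K\ge1$. Its *residual* is
$$r_w(s)=\inf_\tau Q_\tau w(s),$$
where $\tau$ ranges over bounded stopping times.

Under linear growth, $w_d=\langle s\rangle^d$ is a weight. Every piecewise polynomial of degree at most $d$, with finitely many pieces, is $O(w_d)$.

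Let $\bar h$ equal $h$ on $G$ and $f$ outside $G$.

**Lemma 4.2.** *The sequence $H_n$ is nonincreasing. Moreover, for all $s\in S$ and $n\ge0$:*

1. *$H_{n+1}(s)\le\mathbb E_s\bar h(s_\tau)$ for every stopping time $\tau\le n$.*
2. *If $h\ge f$ outside $G$, then $\mathbb E_s\bar h(s_\tau)\le H_n(s)$ for some $\tau\le n$.*
3. *If $h$ is a $k$-upper potential, then $\mathbb E_s\bar h(s_\tau)\le\bar h(s)$ for some $\tau$ with $1\le\tau\le k$.*
4. *If $h$ is a $k$-upper potential and $\sigma$ is a stopping time, then $\mathbb E_s\bar h(s_{\sigma'})\le H_n(s)$ for some stopping time $\sigma'$ with $\sigma\le\sigma'\le\sigma+\max\{n,k\}$.*

The proof is in Appendix A.1.

### 4.2 The Exact Side Condition

**Theorem 4.3.** *Let $w$ be a weight and $s^*\in S$. Let $f$ range over the return functions for which $V_f(s^*)$ is defined, and $k$ over the positive integers. The following are equivalent.*

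- *(a) $r_w(s^*)=0$.*
- *(b) For all $f$ and $k$, every $k$-upper potential $h$ with $h^-=O(w)$ satisfies (1).*
- *(c) For all $f$ and $k$, every $k$-upper potential $h=O(w)$ satisfies $H_n(s^*)\downarrow V_f(s^*)$.*

*If (a) fails, then (b) and (c) already fail for $k=1$ and $f=0$.*

*Proof Sketch.* (The full proof is in Appendix A.2.) Apply Lemma 4.2(4) to a time $\sigma$ for which $Q_\sigma w(s^*)$ is small. Conversely, $-r_w$ is always a 1-upper potential for $f=0$. ∎

**Corollary 4.4.** *Condition (a) holds if $\liminf_nQ_nw(s^*)=0$. In particular, Theorem 4.3 implies Theorem 2.1.*

*Proof.* The first claim follows by taking constant stopping times. Under (P1), we have $w_d(s_n)=O(n^de^{c_3n})$ on all paths. Under (P1′), we have $w_d(s_n)=O(n^d)$. In both cases, (P2) gives $\sum_n\mathbb E_{s^*}[w_d(s_n);T\ge n]<\infty$. Hence $Q_nw_d(s^*)\to0$ and $w_d(s_T)$ is integrable. Since $f\le h$ outside $G$, the value $V_f(s^*)$ is defined. ∎

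**Example 4.5.** Random stopping times make (a) strictly weaker than the condition of Corollary 4.4. Start the following loop at $(b,n,x)=(0,0,1)$:

```
while (b < 2) {
  if (b = 0)      { {n := n+1} [1/2] {b := 1} }
  else if (n > 0) { n := n-1; x := 8x }
  else            { b := 2 }
}
```

The run with exactly $j\ge1$ increments has probability $2^{-j-1}$. At times $2j$ and $2j+1$ it is still running, with $x\ge8^{j-1}$. So all moments diverge exponentially.

Now let $\sigma=j$ if $b=0$ at time $j$, and $\sigma=2j$ otherwise. In the second case $T\le2j$. Hence $Q_\sigma w_d(s^*)=2^{-j}(2+j^2)^{d/2}\to0$, and $k$-induction is sound in every degree. ∎

**Remark 1.** A weight may ignore some variables. The benchmark Mart of [1] doubles a stake and continues with probability $1/2$, so it does not meet the hypotheses of Theorem 2.1. Its templates mention only the iteration counter $i$. The weight $1+|i|$ has zero residual, which justifies them.

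## 5 Completeness and Convergence Rates

### 5.1 Bounds with a Margin

**Definition 5.1 (Spectral Radius).** For a weight $w$, let
$$\rho_w=\lim_{n\to\infty}\Big(\sup_{s\in S}\frac{Q_nw(s)}{w(s)}\Big)^{1/n}.$$
We write $\rho_d$ for $\rho_{w_d}$.

The limit exists because the suprema are submultiplicative. Weights that agree up to constant factors have the same radius. The condition $\rho_0<1$ says that $T$ has an exponential tail uniformly over $S$. If (P1) and (P2) hold uniformly over $S$, then $\rho_0\le e^{-c_2}$ and $\rho_d\le e^{c_3-c_2}$.

**Theorem 5.2.** *Suppose $\rho_w<\lambda<1$. Then $r_w=0$ on $S$, and every $f=O(w)$ has $X_f$ integrable and $V_f=O(w)$. There is a constant $D$ such that, for all such $f$ and all $h$ with $V_f\le h\le V_f+Mw$:*

1. *$V_f\le H_n\le\Phi_f^n(h)\le V_f+MD\lambda^nw$ for all $n$.*
2. *If $h\ge V_f+\varepsilon w$ with $\varepsilon>0$, then $h$ is a $k$-upper potential for every positive integer $k\ge\log(MD/\varepsilon)/\log(1/\lambda)$. For these $k$ we even have $\Phi_f^k(h)\le h$.*

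The next result shows that the rate cannot be taken below $\rho_w$. It also shows that the operator $\Psi$ can certify the hypothesis.

**Proposition 5.3.** *Take $f=0$ and $h=w$, and put $\delta_n=\sup_SH_n/w$. Then $\delta_n\ge\min\{\rho_w,1\}^n$ for all $n\ge1$. Moreover, $\rho_w<1$ if and only if $\delta_n<1$ for some $n$.*

Both proofs are in Appendix B.1. Suppose that $S$ is semialgebraic and all constants are rational. For $w=w_d$, the statement $\delta_n<1$ is then a first-order sentence over the reals. Hence $\rho_d<1$ is semi-decidable.

**Corollary 5.4.** *Let $P$ have linear growth, let $\rho_d<1$, and let $f=O(w_d)$. Suppose that $d$ is even, or that all variables are bounded below on $S$. Then, among polynomials of degree at most $d$, the upper potentials form a nonempty dense subset of the valid upper bounds on $V_f$.*

*Proof.* Potentials are valid bounds by Theorem 4.3. Some polynomial $g$ of degree $d$ is comparable to $w_d$ on $S$: take $w_d$ itself in the first case, and $(b+\sum_ix_i)^d$ with $b$ large in the second. A large multiple of $g$ is a valid bound. If $h$ is a valid bound, then $h+\varepsilon g$ is a potential by Theorem 5.2. ∎

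**Remark 2.** The minimum in $\Psi_h$ makes synthesis non-convex, and [1] handles it by bilinear programming or by a sound relaxation. The constraint $\Phi_f^k(h)\le h$ is convex in $h$. In the setting of Corollary 5.4, it already captures each valid polynomial bound up to $\varepsilon w_d$, at depth $O(\log(1/\varepsilon))$.

### 5.2 An Exact Criterion for Completeness

Bounds often mention parameters, such as the initial values of variables. Let $P^+$ be $P$ with $m$ further variables $z$ that the loop neither reads nor changes. Its state space is $S\times\mathbb R^m$. Define the *test template*
$$t_d(s,z)=\begin{cases}\big(|s-z|^2+\tfrac1{16}\langle z\rangle^2\big)^{d/2}&\text{for even }d,\\[2pt]\big(\|s-z\|_1+\tfrac12(1+\|z\|_1)\big)^d&\text{for odd }d.\end{cases}$$

**Theorem 5.5.** *Let $P$ have linear growth and terminate almost surely on $S$, and let $d\ge1$. The following are equivalent.*

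- *(a) $\max\{\rho_0,\rho_d\}<1$.*
- *(b) For $P^+$, let $f$ and $h$ be any piecewise polynomials of degree at most $d$ such that $X_f$ is integrable from every state and $h\ge V_f+\varepsilon w_d$ for some $\varepsilon>0$. Then $h$ is a $k$-upper potential for some $k$.*
- *(c) For $P^+$ and $f=0$, the template $t_d$ is a $k$-upper potential for some $k$.*

*For even $d$, the equivalence also holds with (b) restricted to polynomials.*

*Proof Sketch.* (The full proof is in Appendix B.2.) The main step is (c)⇒(a). The parameter $z$ moves the minimum of $t_d$ to any point we like. Placing it at the current state shows that the loop can exit within $k$ steps. A second choice of $z$ gives a stopping rule that does not increase the $d$-th moment and loses a fixed fraction of it at every exit. ∎

**Remark 3.** Theorem 5.5 allows arbitrary guards and conditionals. Together with Theorem 5.2, it shows that completeness in the sense of (b) implies soundness. The converse fails. The loop $\textbf{while}\,(x>0)\,\{x:=x-1\}$ satisfies Theorem 2.1 from each initial state, but it has $\rho_0=1$ on $\mathbb R$.

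## 6 Polynomial Templates for Random Linear Loops

The unsound template $-r_w$ from Theorem 4.3 need not be a polynomial. We now treat a class of affine loops for which polynomial templates alone force a sharp threshold.

A *random linear loop* has the form
$$\textbf{while}\,(x\ne0)\ \{x:=A_ix\text{ with probability }p_i,\ \ i=0,\dots,N\},$$
where $x\in\mathbb R^m$, all $p_i>0$, and $A_0=0$. By Gaussian elimination, each update can be written as a sequence of scalar assignments. Let $\Pi_n$ be the product of the first $n$ random matrices, and put
$$\gamma_d=\lim_{n\to\infty}\big(\mathbb E\|\Pi_n\|^d\big)^{1/n}.$$
This is the $d$-th power of the $L^d$ joint spectral radius [12, 13].

We call the loop *sound in degree $d$* if, for all $s^*$, $f$ and $k$, inequality (1) holds for every polynomial $k$-upper potential of degree at most $d$ on $\mathit{Reach}(s^*)$. This is equivalent to the dual statement for lower potentials.

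**Theorem 6.1.** *Let $d\ge1$. A random linear loop is sound in degree $d$ if $\gamma_d<1$, and unsound in degree $d$ if $\gamma_d>1$. For even $d$, it is sound in degree $d$ if and only if $\gamma_d<1$.*

*Proof Sketch.* (The full proof is in Appendix C.1.) Lift the dynamics to $d$-th tensor powers and pass to a minimal invariant part. If some orbit generates a proper subcone, an eigenvector gives an unsound 1-potential. Otherwise, optimal stopping defeats all sign cancellations, and compactness gives a common depth $k$. ∎

For odd $d$, depth matters. Take $A_1=-3$ and $p_0=p_1=1/2$. Every nonzero orbit contains both signs, so linear 1-potentials are constant and hence sound. But for $f=0$, the template $x$ is a 2-lower potential, because $\max\{-3x/2,\,9x/4\}\ge x$.

**Theorem 6.2.** *For random linear loops with rational data, soundness in degree $d$ is decidable in polynomial time for each fixed even $d\ge2$. Soundness in degree one is undecidable.*

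The proof is in Appendix C.2. It exhibits loops with $\gamma_1=1$ that are sound in degree one. The loop with $A_1=2$ and $p_0=p_1=1/2$ also has $\gamma_1=1$, and it is unsound for $h=x$. So in degree one, the radius does not settle the critical case.

## 7 Related Works & Conclusion

We have characterized soundness of $k$-induction over growth classes, and its completeness for parametric bounds with a margin. For soundness over polynomials alone, our converse covers random linear loops only. Continuous sampling and nondeterminism are not treated.

The closest work is [1], whose soundness theorems we extend. It proves neither convergence nor necessity. Its completeness claim concerns the encoding of the induction constraint as a bilinear program. The work [2] shows that finite-depth induction can miss valid bounds, and that transfinite induction is complete when the fixed point is unique. The work [8] obtains convergent bounds on output distributions by unrolling. Theorem 5.5 instead determines when finite depth suffices over an entire infinite state space.

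The work [4] shows that uniform integrability is necessary and sufficient for a given nonnegative subinvariant to be a lower bound. The residual depends only on the loop and the growth class, so it can be checked before a template is synthesized. Sufficient conditions have been based on runtime moments [5], integrable domination [7], and generalized ranking supermartingales [6]. Applied to a weight, each of these forces $Q_nw\to0$, which fails for $w_d$ in Example 4.5. These works also cover features outside our model, such as unbounded sampling [7] and non-termination [6].

Several ingredients are borrowed. The stopping representation and the extremal role of $r_w$ come from optimal stopping theory [9]. Concatenated stopping rules appear in random-time drift criteria [10]. Theorem 5.2 is a weighted-norm contraction argument, parallel to finite-step converse Lyapunov theorems [11]. The eigenvalue formula for $\gamma_d$ with even $d$ is known [12], and [13] studies the hardness of computing these radii. Our reduction compares a signed series with its absolute series, a device used by Kiefer [17] for total variation distance.

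## A Supplementary Material for Section 4

Suppose each state $s\in G$ is assigned a stopping time $\tau(s)\ge1$, and put $\tau(s)=1$ outside $G$. To *concatenate* these rules from a time $\tau_0$, we obtain $\tau_{j+1}$ by running the rule $\tau(s_{\tau_j})$ from time $\tau_j$. Unless specified otherwise, $\tau_0=0$.

### A.1 Proof of Lemma 4.2

Put $J_\tau(s)=\mathbb E_s[X_f;T<\tau]+\mathbb E_s[h(s_\tau);\tau\le T]$. We claim that
$$H_n=\min_{0\le\tau\le n}J_\tau,\qquad\Phi_f(H_n)=\min_{1\le\tau\le n+1}J_\tau.\tag{2}$$

From a fixed state $s$, a stopping time is either identically $0$ or everywhere at least $1$. In the first case $J_\tau(s)=h(s)$. In the second case $J_\tau(s)=f(s)$ if $s\notin G$. If $s\in G$, then $J_\tau(s)$ is the average of $J_{\tau'}(s')$ over the successors $s'$, where $\tau'$ is the remaining rule after the step to $s'$. These remaining rules can be chosen independently for each successor. Induction on $n$ gives (2), and hence $H_{n+1}\le H_n$.

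(1) The stopping time $\tau'=\tau+\mathbf 1_{\{\tau=T\}}$ is at most $n+1$ and satisfies $J_{\tau'}(s)=\mathbb E_s\bar h(s_\tau)$.

(2) If $h\ge f$ outside $G$, then $\mathbb E_s\bar h(s_\tau)\le J_\tau(s)$ for all $\tau$. Take a minimizer in the first formula of (2).

(3) A potential satisfies $h\ge f$ outside $G$. For $s\in G$, take a minimizer in the second formula of (2) with $n=k-1$. For $s\notin G$, take $\tau=1$.

(4) Choose $\tau_0\le n$ by part 2, and concatenate the rules of part 3 from $\tau_0$. Then $\bar h(s_{\tau_j})$ is a supermartingale for the filtration $(\mathcal F_{\tau_j})_j$. The first index $j^*$ with $\tau_{j^*}\ge\sigma$ is a stopping time for this filtration, and it is bounded because $\tau_j\ge j$. Put $\sigma'=\tau_{j^*}$. The OST for bounded times gives
$$\mathbb E_s\bar h(s_{\sigma'})\le\mathbb E_s\bar h(s_{\tau_0})\le H_n(s).$$
If $j^*=0$ then $\sigma'\le n$, and otherwise $\sigma'\le\tau_{j^*-1}+k<\sigma+k$. ∎

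### A.2 Proof of Theorem 4.3

We use the following observation. If events $A_\delta$ have probability at least $1-\delta$, then $\mathbb E[X_f;A_\delta]\to V_f(s^*)$ as $\delta\to0$. Indeed, for every $M>0$,
$$\mathbb E[\min\{X_f^\pm,M\}]-M\delta\le\mathbb E[X_f^\pm;A_\delta]\le\mathbb E[X_f^\pm].$$

*(a)⇒(b).* Let $h\ge-Cw$ with $C\ge0$, and fix $n$. Choose $\sigma$ with $Q_\sigma w(s^*)\le\delta$. Since $w\ge1$, we have $\mathbb P(\sigma<T)\le\delta$. Take $\sigma'$ from Lemma 4.2(4). Then $\{\sigma'<T\}\subseteq\{\sigma<T\}$ and $w(s_{\sigma'})\le K^{\max\{n,k\}}w(s_\sigma)$. Therefore
$$H_n(s^*)\ge\mathbb E[X_f;T\le\sigma']+Q_{\sigma'}h(s^*)\ge\mathbb E[X_f;T\le\sigma']-CK^{\max\{n,k\}}\delta.$$
Letting $\delta\to0$ gives $H_n(s^*)\ge V_f(s^*)$ for every $n$. Also $H_n\le H_0=h$.

*(a)⇒(c).* Suppose in addition that $h\le Cw$. If the time $\sigma$ above is bounded by $n$, then Lemma 4.2(1) gives
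$$H_{n+1}(s^*)\le\mathbb E[X_f;T\le\sigma]+C\delta.$$
Letting $\delta\to0$ gives $\lim_nH_n(s^*)\le V_f(s^*)$.

*Necessity.* We have $0\le r_w\le w$, and $r_w=0$ outside $G$. For $s\in G$, take one step and then use a nearly optimal rule at each successor. This shows $r_w(s)\le\mathbb E_sr_w(s_1)$. So $h=-r_w$ is a 1-upper potential for $f=0$. If $r_w(s^*)>0$, then $H_n(s^*)\le-r_w(s^*)<0=V_f(s^*)$ for all $n$. This contradicts both (b) and (c). ∎

## B Supplementary Material for Section 5

### B.1 Proofs of Theorem 5.2 and Proposition 5.3

*Proof of Theorem 5.2.* For $n\ge1$, we have $\mathbb E_s[w(s_n);T\ge n]\le KQ_{n-1}w(s)$. Hence there is a constant $D$ with
$$\mathbb E_s[w(s_n);T\ge n]\le D\lambda^nw(s)\qquad(n\ge0,\ s\in S).$$
This gives $r_w=0$. Summing over $n$ gives $\mathbb E_sw(s_T)\le Dw(s)/(1-\lambda)$. So $X_f$ is integrable, $V_f=O(w)$, and $\Phi_f(V_f)=V_f$.

Since $h\ge V_f$, monotonicity and induction give $V_f\le H_n\le\Phi_f^n(h)$. Furthermore,
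$$\Phi_f^n(h)(s)-V_f(s)=\mathbb E_s[(h-V_f)(s_n);T\ge n]\le MD\lambda^nw(s).$$
This proves part 1. If $MD\lambda^k\le\varepsilon$, then $\Phi_f(H_{k-1})\le\Phi_f^k(h)\le V_f+\varepsilon w\le h$. This proves part 2. ∎

**Lemma B.1.** *Let $0<\theta<1$ and $n\ge1$. If every $s\in G$ has a stopping time $\tau\le n$ with $Q_\tau w(s)\le\theta w(s)$, then $\rho_w\le\theta^{1/n}$.*

*Proof.* These rules satisfy $\tau\ge1$, since $\theta<1$. Their concatenation satisfies $j\le\tau_j\le jn$ and $Q_{\tau_j}w\le\theta^jw$. Given a time $l$, let $j$ be the random index with $\tau_j\le l<\tau_{j+1}$. Then $j\ge\lfloor l/n\rfloor$ and $w(s_l)\le K^nw(s_{\tau_j})$. Hence
$$Q_lw\le K^n\sum_{j\ge\lfloor l/n\rfloor}\theta^jw.$$
Take $l$-th roots and let $l\to\infty$. ∎

*Proof of Proposition 5.3.* Suppose $\delta_n<\theta<1$. Lemma 4.2(2) supplies the rules required by Lemma B.1, so $\rho_w^n\le\theta$. Thus either $\delta_n\ge1$ or $\delta_n\ge\rho_w^n$. In particular, $\delta_n<1$ implies $\rho_w<1$. Conversely, $\rho_w<1$ implies $\delta_n\to0$ by Theorem 5.2(1). ∎

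### B.2 Proof of Theorem 5.5

*(a)⇒(b).* The weight $w_d(s,z)$ is comparable to $w_d(s)+w_d(z)$. Applying $Q_n$ to this sum gives $Q_nw_d(s)+w_d(z)\mathbb P_s(T>n)$. So the radius of $w_d$ for $P^+$ is at most $\max\{\rho_0,\rho_d\}<1$. Now apply Theorem 5.2, noting that $h-V_f=O(w_d)$.

*(b)⇒(c).* The function $t_d$ is a piecewise polynomial of degree $d$, and it is a polynomial for even $d$. Since $|s|\le|s-z|+|z|$, we have $t_d\ge\varepsilon w_d$ for some $\varepsilon>0$.

*(c)⇒(a).* By Lemma 4.2(3), for all $s\in G$ and $z\in\mathbb R^m$ there is a rule $\tau$ with $1\le\tau\le k$ and
$$\mathbb E_s[t_d(s_\tau,z);\tau<T]\le t_d(s,z).\tag{3}$$

*Step 1: Uniform exit.* Take $z=s$. The function $t_d(\cdot,s)$ has its unique minimum at $s$. If $\mathbb P_s(T\le k)=0$, then (3) forces $s_\tau=s$ almost surely. Repeating this rule gives $T=\infty$ almost surely, a contradiction. So some path from $s$ terminates within $k$ steps, and
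$$\mathbb P_s(T\le k)\ge p_*^k\qquad(s\in G).\tag{4}$$
By the Markov property, $\rho_0\le(1-p_*^k)^{1/k}<1$.

*Step 2: Comparison with the weight.* For even $d$, put $\kappa=d/2$ and $u(s)=\langle s\rangle^2$. For odd $d$, put $\kappa=d$ and $u(s)=1+\|s\|_1$. Then $\kappa\ge1$, and $u^\kappa$ is a weight comparable to $w_d$. Write $t_d=q^\kappa$.

We claim that for every $s$ there are $z$ and $\alpha\in(0,1/2]$ such that
$$\frac{u(y)}{u(s)}\le1-\alpha+\alpha\,\frac{q(y,z)}{q(s,z)}\qquad(y\in\mathbb R^m).\tag{5}$$
For odd $d$, take $z=s$ and $\alpha=1/2$. The right side is then $1+\|y-s\|_1/u(s)$, so (5) is the triangle inequality.

For even $d$, take $z=3s/4$. Expanding the squares gives
$$q(y,z)-q(s,z)=\tfrac14\big(u(y)-u(s)\big)+\tfrac34|y-s|^2.$$
So (5) holds with $\alpha=4q(s,z)/u(s)$. Since $q(s,z)=(|s|^2+\langle z\rangle^2)/16\le u(s)/8$, we have $\alpha\le1/2$.

*Step 3: One block.* For $s\in G$, use (3) with the $z$ from Step 2, and put
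$$X=\frac{u(s_\tau)}{u(s)}\mathbf 1_{\{\tau<T\}},\qquad Y=\frac{q(s_\tau,z)}{q(s,z)}\mathbf 1_{\{\tau<T\}}.$$
Then $\mathbb E Y^\kappa\le1$. By (5) and convexity, $X^\kappa\le1-\alpha+\alpha Y^\kappa$. On $\{X\le1/4\}$, the left side is at most $1/4$ and the right side is at least $1/2$. Hence
$$\mathbb EX^\kappa\le1-\tfrac14\mathbb P(X\le\tfrac14).\tag{6}$$

*Step 4: Strict contraction.* Start at $s\in G$ and concatenate the rules of Step 3. Put
$$Z_j=u(s_{\tau_j})^\kappa\mathbf 1_{\{\tau_j<T\}},\qquad F_j=\{\tau_j<T,\ Z_{j+1}\le4^{-\kappa}Z_j\}.$$
By (6),
$$\mathbb EZ_{j+1}\le\mathbb EZ_j-\tfrac14\mathbb E[Z_j;F_j].$$
On $\{T\le k\}$ we have $Z_k=0$, because $\tau_k\ge k$. So on this event some $F_j$ with $j<k$ occurs, and the first such $j$ satisfies $Z_j\ge4^{-\kappa k}Z_0$. Summing over $j<k$ and using (4), we obtain
$$\mathbb EZ_k\le\big(1-4^{-\kappa k-1}p_*^k\big)Z_0.$$
The factor does not depend on $s$, and $\tau_k\le k^2$. Lemma B.1 now gives $\rho_d<1$. ∎

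## C Supplementary Material for Section 6

For a function $g$ with $g(0)=0$, let $Lg(x)=\sum_ip_i\,g(A_ix)$. This equals $\Phi_f(g)$ for $f=0$. Note that $s_n=\Pi_ns_0$, also after termination.

### C.1 Proof of Theorem 6.1

*The case $\gamma_d<1$.* We have $Q_nw_d(x)=O\big((1-p_0)^n+|x|^d\,\mathbb E\|\Pi_n\|^d\big)\to0$. Apply Corollary 4.4.

*The case of even $d$ and $\gamma_d\ge1$.* Let $L$ act on homogeneous polynomials (forms) of degree $d$, normed by their supremum on the unit sphere. Since $|x|^d$ is such a form, $\|L^n\|=\sup_{|x|=1}\mathbb E|\Pi_nx|^d$. This is comparable to $\mathbb E\|\Pi_n\|^d$, so $L$ has spectral radius $\gamma_d$.

The map $L$ preserves the cone of nonnegative forms. By Theorem 2.2, there is a nonzero form $h\ge0$ with $Lh=\gamma_dh\ge h$. This is an unsound 1-lower potential for $f=0$.

*The case of arbitrary $d$ and $\gamma_d>1$.* We construct a form that is an unsound lower potential for $f=0$.

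*Step 1: Removing slow directions.* Call $x$ *slow* if $\limsup_n(\mathbb E|\Pi_nx|^d)^{1/n}\le1$. By Minkowski's inequality, the slow vectors form a subspace $U$. It is invariant under every $A_i$, because $\mathbb E|\Pi_{n+1}x|^d\ge p_i\,\mathbb E|\Pi_nA_ix|^d$. It is proper because $\gamma_d>1$.

Let $U'$ be the preimage of the slow subspace of $\mathbb R^m/U$. On $U'$, the matrices are block triangular. For every $\varepsilon>0$, both diagonal blocks of $\Pi_n$ have $L^d$ norm $O((1+\varepsilon)^n)$. The off-diagonal block is a sum of $n$ terms. Each term has three independent factors: a product of diagonal blocks, one off-diagonal block, and another product of diagonal blocks. Its $L^d$ norm is therefore $O(n(1+\varepsilon)^n)$. Hence $U'=U$.

Pulling functions back from $\mathbb R^m/U$ preserves forms and commutes with $L$ and $\max$. So we may pass to the quotient and assume that no nonzero vector is slow.

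*Step 2: A minimal invariant part.* Let $\nu(x)=x^{\otimes d}$ and $B_i=A_i^{\otimes d}$. Let $\Gamma(x)$ be the convex cone generated by the vectors $\nu(A_\omega x)$, where $\omega$ ranges over all words, including the empty one. Among the spans of the cones $\Gamma(x)$ with $x\ne0$, choose one of least dimension and call it $W$.

The space $W$ is invariant under the $B_i$. The set $\mathcal K=\{x:\nu(x)\in W\}$ is closed, and it is invariant under scaling and under the $A_i$. By minimality, $\Gamma(x)$ spans $W$ for every nonzero $x\in\mathcal K$.

For functions on $W$, write $Lg(y)=\sum_ip_i\,g(B_iy)$. If $\ell$ is a linear functional on $W$, then $\ell\circ\nu$ is the restriction to $\mathcal K$ of a form of degree $d$. We claim that
$$\limsup_n\big(L^n|\ell|(\nu(x))\big)^{1/n}>1\qquad(\ell\ne0,\ x\in\mathcal K\setminus\{0\}).\tag{7}$$
For each unit vector $y\in\mathcal K$, the orbit of $\nu(y)$ spans $W$, so $L^j|\ell|(\nu(y))>0$ for some $j$. By compactness and homogeneity, there are $J$ and $c>0$ such that
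$$\sum_{j\le J}L^j|\ell|(\nu(y))\ge c|y|^d\qquad(y\in\mathcal K).$$
Substitute $y=\Pi_nx$ and take expectations. Since $x$ is not slow, (7) follows.

*Step 3: Some nonzero $x\in\mathcal K$ has $\Gamma(x)\ne W$.* The cone of functionals that are nonnegative on $\Gamma(x)$ is then nonzero. It is closed and $L$-invariant, and it is pointed because $\Gamma(x)$ spans $W$. Applying Theorem 2.2 in its span gives a functional $\ell\ne0$ in this cone with $L\ell=\lambda\ell$ and $\lambda\ge0$.

Now $L^n|\ell|(\nu(x))=\lambda^n\ell(\nu(x))$. By (7), $\lambda>1$ and $\ell(\nu(x))>0$. Thus $h=\ell\circ\nu$ satisfies $Lh\ge h\ge0$ on $\mathit{Reach}(x)$ and $h(x)>0$. It is an unsound 1-lower potential.

*Step 4: Every nonzero $x\in\mathcal K$ has $\Gamma(x)=W$.* Fix $\ell\ne0$. If $L\ell=\ell$, then one of $\pm\ell\circ\nu$ is an unsound 1-lower potential. So assume $L\ell\ne\ell$, and define on $W$
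$$v_0=\ell,\qquad v_{n+1}=\max\{\ell,Lv_n\},\qquad o_n(y)=v_n(y)+v_n(-y).$$
The functions $v_n$ are continuous, sublinear, and nondecreasing in $n$. We have $o_1=|\ell-L\ell|$ and $o_{n+1}\ge Lo_n$. By (7), the sequence $o_n(\nu(x))$ is unbounded for every nonzero $x\in\mathcal K$.

Suppose that $v_n(\nu(x))$ were bounded for such an $x$. From $v_{n+1}\ge Lv_n$ and $v_n\ge\ell$, boundedness passes from a point $y$ to every $B_iy$. By sublinearity, it passes to every point of $\Gamma(x)=W$, including $-\nu(x)$. This contradicts the unboundedness of $o_n(\nu(x))$. Hence $v_n(\nu(x))\uparrow\infty$ for every nonzero $x\in\mathcal K$.

The increasing open sets $\{x:v_n(\nu(x))>\ell(\nu(x))\}$ therefore cover the compact unit sphere of $\mathcal K$. So one of them, with index $k$, covers it alone. By homogeneity, $Lv_{k-1}\ge\ell$ on $\nu(\mathcal K)$. Thus $\ell\circ\nu$ is a $k'$-lower potential on $\mathcal K$ for all $k'\ge k$. Its piecewise bounds $v_{k'-1}(\nu(x))$ tend to infinity, whereas $V_f=0$. ∎

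### C.2 Proof of Theorem 6.2

*Even degree.* By Appendix C.1, the loop is sound exactly when the matrix $\Lambda$ of $L$ on forms of degree $d$ has spectral radius below one. For fixed $d$, this matrix has polynomial size. Its radius is below one exactly when the Lyapunov equation $X-\Lambda^{\top}X\Lambda=I$ has a unique solution and that solution is positive definite. Rational linear algebra decides this in polynomial time.

*Degree one.* Take an instance of the problem in Theorem 2.3, and call a word *negative* if $\mathbf aM_\omega\mathbf b<0$. Compute the rational number
$$\zeta=\sum_\omega(4N)^{-|\omega|}\,\mathbf aM_\omega\mathbf b=\mathbf a\Big(I-\frac1{4N}\sum_iM_i\Big)^{-1}\mathbf b.$$
If $\zeta\le0$, then a negative word exists unless all terms vanish, and linear algebra decides whether they do. So assume $\zeta>0$, and put $R=4\,\mathbf b\mathbf a/\zeta$.

Consider the random linear loop that applies

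- the zero matrix with probability $1/2$,
- each of the matrices $\pm M_i$ with probability $1/(8N)$, and
- each of the matrices $\pm R$ with probability $1/8$.

We view each step as an unsigned choice followed by an independent fair sign. Define the seminorm
$$\eta(x)=\zeta^{-1}\sum_\omega(4N)^{-|\omega|}\,|\mathbf aM_\omega x|.$$
Then $\eta(\mathbf b)\ge1$, with strict inequality exactly when a negative word exists. Separating the empty word gives
$$L\eta(x)=\eta(x)+(\eta(\mathbf b)-1)\,|\mathbf ax|/\zeta.$$
We show that the loop is sound in degree one if and only if $\eta(\mathbf b)=1$.

*Suppose $\eta(\mathbf b)>1$.* Start at $\mathbf b$, and continue drawing matrices after termination. Let $\sigma_j$ be the time of the $j$-th draw of $\pm R$; this time is unbounded but almost surely finite. Then $s_{\sigma_1}=\xi\mathbf b$ for a random scalar $\xi$ with $\mathbb E|\xi|=\eta(\mathbf b)$.

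By monotone convergence, some $y\in(0,1)$ satisfies $\mu:=\mathbb E[y^{\sigma_1}|\xi|]>1$. By independence, for every $j$,
$$\sum_ny^n\,\mathbb E|s_n|\ge\mathbb E\big[y^{\sigma_j}|s_{\sigma_j}|\big]=\mu^j|\mathbf b|.$$
So the series diverges, and $\gamma_1\ge1/y>1$. The loop is unsound by Theorem 6.1.

*Suppose $\eta(\mathbf b)=1$.* Then $\eta(s_n)$ is a martingale. Since the $M_i$ are stochastic and $|\mathbf ax|/\zeta\le\eta(x)$, we have $\mathbb E_x\|s_1\|_1\le\frac14\|x\|_1+\|\mathbf b\|_1\eta(x)$. Iterating gives
$$\mathbb E_x\|s_n\|_1\le4^{-n}\|x\|_1+\tfrac43\|\mathbf b\|_1\,\eta(x).\tag{8}$$
Together with $L\eta=\eta\ne0$, this shows $\gamma_1=1$.

Let $h=\ell+\beta$ be a $k$-lower potential on $\mathit{Reach}(s^*)$, where $\ell$ is linear and $\beta$ is constant. Subtracting a constant from $f$ and $h$, we may assume $f(0)=0$. The state $0$ is reachable, so $\beta\le0$ and $\bar h\le\ell$.

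Apply the dual of Lemma 4.2(4), for $H_0=h$, with the constant time $\sigma=l$. At most $k$ further matrices are applied between $\sigma$ and $\sigma'$. So $\bar h(x)\le C\,\mathbb E_x\|s_l\|_1$, where $C$ is independent of $x$ and $l$. Letting $l\to\infty$ in (8) gives $\bar h\le\alpha\eta$ on $\mathit{Reach}(s^*)$ for some finite $\alpha\ge0$. Take the least such $\alpha$.

For a reachable $x$, take $\tau$ with $1\le\tau\le k$ from the dual of Lemma 4.2(3). Since $\bar h\le0$ wherever $\ell\le0$, the martingale property gives
$$\bar h(x)\le\alpha\,\mathbb E_x[\eta(s_\tau);\ell(s_\tau)>0]=\alpha\,\mathbb E_x[\eta(s_k);\ell(s_\tau)>0].$$
Condition on the first $k$ unsigned choices. They determine $\eta(s_k)$, while the cumulative signs at times $1,\dots,k$ remain independent and fair. With conditional probability at least $2^{-k}$, we have $\ell(s_j)\le0$ for all $1\le j\le k$. Therefore
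$$\bar h(x)\le(1-2^{-k})\,\alpha\,\eta(x).$$
By minimality, $\alpha=0$. Hence $h\le0=V_f$ on $\mathit{Reach}(s^*)$. By monotonicity, all lower $k$-induction iterates of $h$ are at most $V_f$. So the loop is sound in degree one.

A decision procedure for soundness in degree one would thus decide whether a negative word exists, contradicting Theorem 2.3. ∎
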